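# Order-Preserving Differential Equation-Constrained Regression Under Model Misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A differential equation constraint can make a smoother converge faster than $n^{-4/5}$ while its fitted values remain nondecreasing in every response. We ask what such an order-preserving estimator must lose when the equation is wrong. The answer depends on the order of the equation. A first-order equation costs nothing: we construct an estimator that has the parametric rate on its solutions and, to first order, no more integrated error than local linear regression elsewhere. For a non-oscillatory second-order equation, a gain by a factor $G_n\to\infty$ on the solutions costs a factor $(\log G_n)^{4/5}$ at every fixed misspecified function. We find the exact constant, an integral over the points where a solution supports the true curve, and one estimator that attains it at all functions simultaneously. For non-oscillatory equations of higher order, no gain in rate is possible.

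**Keywords:** Nonparametric regression; Model misspecification; Differential equations; Order preservation; Superefficiency.

## 1. Introduction

A structural model is most useful to a data analyst if it improves the fit when it is right and does little harm when it is wrong. Parametrically guided smoothers pursue this aim [14, 15, 18], as does differential equation (DE)-constrained local polynomial regression [6, 10, 12]. Minimax rates under an imperfect differential constraint are studied in [7]. Ge and Braun [11] examine the exponential growth equation $g'=\lambda g$, and conclude that the constraint helps whether or not it holds.

Their estimators have an unusual feature. Local polynomials reduce bias below order $h^2$ by using negative weights [9]. The estimators of [11] achieve this with nonnegative weights, so raising a response never lowers a fitted value. This property, order preservation, ensures that ordered data sets have non-crossing fits. It also allows the fit from interval-valued responses to be bracketed by the fits from the interval endpoints.

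We ask which differential equations can be exploited by an order-preserving estimator, and at what cost under misspecification. The question appears to be new. We allow nonlinear equations and all order-preserving estimators, with no assumption of linearity, locality or equivariance.

The closest earlier work concerns the price of superefficiency [1, 19]. Cai and Low [3] show that a gain $G_n$ at one function inflates the *worst-case pointwise* risk over a Hölder ball by a power of $\log G_n$. They also show that polynomial gains cost nothing in rate under integrated loss. For second-order equations, we show that order preservation changes both conclusions. The logarithm is paid at *each fixed* misspecified function, it is paid in *integrated* error, and its constant can be found exactly.

Several of our tools come from elsewhere. Envelopes of curves that pass multiscale tests are used for confidence bands in [5, 8], and Dümbgen [8] obtains sharp bounds for convex curves with the Epanechnikov kernel. Medians of linear filters appear in [16], and non-crossing properties of nonlinear smoothers in [13]. Our contact set argument is a one-dimensional form of the Alexandrov–Bakelman–Pucci method [2]. The short result for higher orders is a statistical counterpart of Korovkin's barrier for positive operators [17].

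Section 2 gives the model, and Section 3 specializes it to exponential growth. Section 4 constructs the estimator. Section 5 states the results, and Section 6 applies them to the misspecified curves of [11]. Section 7 discusses their scope. The proofs are in the Appendix.

## 2. Differential Equation-constrained Regression Model

We observe
$$y_i=g(x_i)+\varepsilon_i,\qquad x_i\in[a,b],\quad i=1,\dots,n,$$
where $g$ takes values in an open interval $J$. The working model is the equation
$$v^{(m)}=F(x,v,\dots,v^{(m-1)}).\tag{1}$$
Let $\mathcal S$ be its set of solutions on $[a,b]$, with the topology given by their initial data. The model is misspecified when $g\notin\mathcal S$.

An estimator $\hat g(x;y)$ is a jointly measurable real function. It is **order-preserving** if $y_i\le y_i'$ for all $i$ implies $\hat g(x;y)\le\hat g(x;y')$ for all $x$. We write
$$\mathrm{MISE}(\hat g,g)=\mathrm E_g\int_a^b(\hat g-g)^2\,dx .$$
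A sequence of estimators has **gain** $G_n$ if, for every $x\in(a,b)$ and every compact $\mathcal K\subset\mathcal S$,
$$\sup_{v\in\mathcal K}\mathrm E_v\{\hat g(x)-v(x)\}^2=O\big(n^{-4/5}/G_n\big).$$
Thus $G_n=1$ is the local linear rate, and $G_n=n^{1/5}$ is the parametric rate.

## 3. Local Exponential Growth Model

For $v'=\lambda v$, the $\mathrm{DE}_k$ estimator of [10, 11] is
$$\hat g_k(x)=\frac{\sum_i y_i\,e_k(\lambda(x_i-x))K_h(x_i-x)}{\sum_i e_k(\lambda(x_i-x))^2K_h(x_i-x)},\qquad e_k(t)=\sum_{p=0}^k\frac{t^p}{p!},$$
where $K_h$ is a nonnegative kernel supported on $[-h,h]$. Since $e_k\ge0$ on $[-1,\infty)$, the estimator is order-preserving when $|\lambda|h\le1$. On solutions its bias is $O(h^{k+1})$ and its variance is $O(1/(nh))$. It therefore has a gain tending to infinity for $k\ge2$ and a suitable bandwidth.

Exponential growth gives a different equation for each amount of prior knowledge:

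- With $\lambda$ known, the curves $\alpha e^{\lambda x}$ solve $v'=\lambda v$, with $J=\mathbb R$.
- With $\lambda$ unknown, the curves $e^{\alpha+\lambda x}$ solve $v''=(v')^2/v$, with $J=(0,\infty)$.
- With an unknown linear trend in the growth rate, the curves $e^{\alpha+\lambda_1x-\lambda_2x^2}$ solve $(\log v)'''=0$, with $J=(0,\infty)$.

These three models fall into the three cases of Section 5.

## 4. Order-preserving Estimation

For a function $u$, write $\langle w,u\rangle=\sum_iw_iu(x_i)$. Let $\|w\|$ be the Euclidean norm. The following definitions are for large $n$.

**Pilot estimator.** Let $w(x,h)$ be the vector of local linear weights at $x$, with bandwidth $h$ and kernel $K(u)=\frac34(1-u^2)_+$. Fix $c_0>0$. On $[a+n^{-1/3},b-n^{-1/3}]$, put
$$\hat g_{\rm LL}(x)=\langle w(x,h(x)),y\rangle,\qquad h(x)=\min(c_0n^{-1/5},\,x-a,\,b-x).$$
Extend it as a constant over each remaining end piece. By Lemma 1, this estimator has nonnegative weights and the usual local linear MISE.

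**Tests.** A test is a probability vector $w$ with a threshold $\tau_w$. Consider each closed dyadic subinterval of $[a,b]$ whose length $(b-a)2^{-j}$ is at least $n^{-1/3}$. For each, we use the uniform vector on its design points, with
$$\tau_w=2\sigma\sqrt j\,\|w\|,$$
where $\sigma^2$ is the error variance. When $m=1$, these are the only tests.

When $m=2$, choose $G_n\to\infty$ with $G_n\le n^{1/5}$, and put
$$L=\log G_n,\qquad \bar h=(L/n)^{1/5},\qquad X_n=[a+L\bar h,\ b-L\bar h].$$
At $x\in X_n$ we add the tests
$$w=w(x,k\bar h/L),\qquad \tau_w=\sigma\sqrt{2\log(LG_n)}\,\|w\|,\qquad k=1,\dots,\lfloor L^2\rfloor .$$

**Envelopes.** Call $v\in\mathcal S$ a *lower candidate* at $x$ if $\langle w,v-y\rangle\le\tau_w$ for every test at $x$. Call it an *upper candidate* if $\langle w,y-v\rangle\le\tau_w$ for every such test. Define
$$A(x)=\sup\{v(x):v\text{ is a lower candidate}\},\qquad B(x)=\inf\{v(x):v\text{ is an upper candidate}\},$$
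with $\sup\emptyset=-\infty$ and $\inf\emptyset=\infty$, and truncate both to $[-n,n]$. The proposed estimator is
$$\tilde g(x)=\operatorname{median}\{A(x),\ \hat g_{\rm LL}(x),\ B(x)\}.\tag{2}$$
When $m=2$ and $x\notin X_n$, we set $\tilde g(x)=\hat g_{\rm LL}(x)$.

Raising a response adds lower candidates and removes upper candidates. Hence $A$, $B$ and $\tilde g$ are order-preserving. They are measurable because $\{A>c\}$ and $\{B<c\}$ are projections of $\sigma$-compact sets.

When the equation holds, both envelopes are close to the true solution and confine the pilot. When it fails, they separate and release the pilot, except near points where a solution supports the true curve.

## 5. Asymptotic Properties

We use the following assumptions.

(I) For a continuous positive density $f$ on $[a,b]$,
$$D_n:=\sup_I\Big|n^{-1}\#\{i:x_i\in I\}-\int_If\Big|=o(n^{-1/3}),$$
where $I$ ranges over intervals.

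(II) The errors are independent $N(0,\sigma^2)$, with $\sigma$ known.

(III) $F$ is twice continuously differentiable on $[a,b]\times J\times\mathbb R^{m-1}$. Every initial value problem for (1), posed at any point of $[a,b]$, has a solution on all of $[a,b]$ with values in $J$.

(IV) The linearization of (1) about any solution is disconjugate: none of its nonzero solutions has $m$ zeros in $[a,b]$, counting multiplicity. When $m=2$, exactly one member of $\mathcal S$ passes through any two points of $[a,b]\times J$ with different abscissae.

Assumption (I) holds almost surely for a random sample from $f$, so our results apply conditionally on such a design. Assumption (IV) is automatic for $m=1$. Assumptions (III) and (IV) hold for the three models of Section 3, and for every constant-coefficient linear equation with real characteristic roots.

### 5.1 Asymptotic Risk

**Theorem 1 (First-order equations).** *Assume (I)–(IV) with $m=1$.*

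*(a) For every compact $\mathcal K\subset\mathcal S$,*
$$\sup_{v\in\mathcal K}\ \sup_{x\in[a,b]}\mathrm E_v\{\tilde g(x)-v(x)\}^2=O(1/n).$$

*(b) Uniformly over functions $g$ in a bounded subset of $C^3[a,b]$ with values in a fixed compact subset of $J$,*
$$\mathrm{MISE}(\tilde g,g)\le\mathrm{MISE}(\hat g_{\rm LL},g)+O\big\{(\log n/n)^{6/7}\big\}.$$

The remainder in (b) is $o(n^{-4/5})$. Because the bound is uniform, it includes misspecifications that shrink with $n$.

Now let $m=2$, and let $g:[a,b]\to J$ be twice continuously differentiable. Let $v_x$ be the solution with $v_x(x)=g(x)$ and $v_x'(x)=g'(x)$. Define the defect and the contact sets by
$$\rho(x)=g''(x)-F(x,g(x),g'(x)),$$
$$\Gamma_-=\{x\in(a,b):v_x\le g\text{ on }[a,b]\},\qquad \Gamma_+=\{x\in(a,b):v_x\ge g\text{ on }[a,b]\}.$$
With $\Gamma=\Gamma_-\cup\Gamma_+$, put
$$\beta(x)=\frac12|\rho(x)|^{1/5}\left(\frac{15\sigma^2}{2f(x)}\right)^{2/5},\qquad \Lambda(g)=\int_\Gamma\beta(x)^2\,dx.\tag{3}$$

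**Theorem 2 (Second-order equations).** *Assume (I)–(IV) with $m=2$. Let $G_n\to\infty$ with $G_n\le n^{1/5}$, and let $g:[a,b]\to J$ be any twice continuously differentiable function.*

*(a) Every order-preserving sequence $\hat g$ with gain $G_n$ satisfies*
$$\liminf_{n\to\infty}\Big(\frac n{\log G_n}\Big)^{4/5}\mathrm{MISE}(\hat g,g)\ \ge\ \Lambda(g).$$
*Moreover, for all but countably many $x\in\Gamma$ with $\rho(x)\ne0$, and every $\theta<1$,*
$$\mathrm P_g\Big\{\operatorname{sign}\rho(x)\,\big(\hat g(x)-g(x)\big)>\theta\beta(x)(\log G_n/n)^{2/5}\Big\}\to1.\tag{4}$$

*(b) The estimator $\tilde g$, which does not depend on $g$, has gain $G_n$ and satisfies*
$$\lim_{n\to\infty}\Big(\frac n{\log G_n}\Big)^{4/5}\mathrm{MISE}(\tilde g,g)=\Lambda(g).$$

*(c) $\Lambda(g)>0$ whenever $g\notin\mathcal S$.*

Thus an order-preserving estimator that improves the local linear rate on the solutions is slower in MISE than local linear regression at every other $C^2$ function. By (4), the loss is a systematic error of known sign, which occurs with probability tending to one.

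**Theorem 3 (Higher-order equations).** *Assume (I)–(IV) with $m\ge3$. For every $x\in(a,b)$, every nonempty open $\mathcal U\subset\mathcal S$ and every order-preserving sequence $\hat g$,*
$$\liminf_{n\to\infty}\ n^{4/5}\sup_{v\in\mathcal U}\mathrm E_v\{\hat g(x)-v(x)\}^2>0.$$

### 5.2 Theoretical Comparison of Estimators

Table 1 collects the results.

| Order | Pointwise squared error on solutions | MISE at a fixed misspecified $g$ |
|---|---|---|
| $m=1$ | $O(n^{-1})$ | at most that of $\hat g_{\rm LL}$, plus $o(n^{-4/5})$ |
| $m=2$ | $O(n^{-4/5}/G_n)$, down to $O(n^{-1})$ | $\sim\Lambda(g)(\log G_n/n)^{4/5}$, which is optimal |
| $m\ge3$ | order $n^{-4/5}$, which is optimal | that of $\hat g_{\rm LL}$ |

*Table 1. Performance of order-preserving estimators. The first two rows are attained by $\tilde g$, and the last by $\hat g_{\rm LL}$.*

The distinctions in the table are caused by order preservation. For a linear equation of any order, one can report the least squares solution if it lies within $1/\log n$ of $\hat g_{\rm LL}$ in $L^2$, and report $\hat g_{\rm LL}$ otherwise. Gaussian tail bounds show that this rule has the parametric rate on $\mathcal S$ and the local linear MISE at each fixed $g\notin\mathcal S$. Theorems 2 and 3 show that no order-preserving rule can imitate it when $m\ge2$.

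## 6. Application to the Misspecified Exponential Model

The scenarios in [11] have a uniform design on $[0,1]$ and
$$g(x)=e^{x-cx^2},\qquad c\in\{0.025,\ 0.1,\ 0.25,\ 0.5\}.$$
We evaluate the asymptotic risks for these curves analytically.

**Known growth rate.** Take $\lambda=1$. Before truncation, the envelopes are
$$A(x)=e^x\min_w\frac{\langle w,y\rangle+\tau_w}{\sum_iw_ie^{x_i}},\qquad B(x)=e^x\max_w\frac{\langle w,y\rangle-\tau_w}{\sum_iw_ie^{x_i}}.$$
By Theorem 1, $\tilde g$ has the parametric rate when $c=0$ and loses nothing to first order in any scenario.

The $\mathrm{DE}_k$ estimators, $k\ge1$, do not share this property. Use the kernel $K$ and a deterministic bandwidth $h\to0$ with $h\ge n^{-1/3}$. We have
$$g(x_i)-g(x)e_k(x_i-x)=\{g'(x)-g(x)\}(x_i-x)+O(h^2).$$
Hence, uniformly in $0\le t\le\frac12$, the bias at $x=1-th$ is
$$-2c\,g(1)\,h\,\frac{\int_{-1}^tuK(u)\,du}{\int_{-1}^tK(u)\,du}+o(h).$$
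The integrated squared bias is therefore at least of order $h^3$. The integrated variance has order $1/(nh)$, so the MISE is at least of order $n^{-3/4}$.

**Unknown growth rate.** Here $\rho=g\,(\log g)''$, and $\Gamma$ is the set of interior points where $\log g$ meets its convex or concave envelope. In each scenario, $\Gamma=(0,1)$ and $\rho=-2cg$. Among order-preserving estimators with the parametric rate on exponential curves, the smallest possible MISE is asymptotic to
$$\frac{(2c)^{2/5}}4\left(\frac{3\sigma^2\log n}{2n}\right)^{4/5}\int_0^1e^{2(x-cx^2)/5}\,dx .$$
Every such estimator underestimates $g(x)$ with probability tending to one, at almost every $x$.

**Unknown trend in the growth rate.** The third model of Section 3 contains all four scenarios. By Theorem 3, no order-preserving estimator improves on $n^{-4/5}$ over any open part of this model, even though it is correctly specified.

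## 7. Discussion

The aim of [11], to gain when the equation is right without losing when it is wrong, can be met with order preservation for first-order equations. Under our assumptions it can be met for no others. The reason is geometric. A first-order equation has at most one solution supporting $g$ from each side. A second-order equation has a continuum of supporting solutions. A higher-order equation has solutions that support one another.

Disconjugacy cannot simply be dropped. Consider $v^{(4)}+5v''+4v=0$ on $[0,2\pi]$, with $x_i=2\pi i/n$. The least squares weights are $2\{\cos(x-x_i)+\cos2(x-x_i)\}/n$. Adding $4/n$ to each makes them nonnegative and creates no bias on the solutions. This gives an order-preserving estimator with the parametric rate.

Our results are asymptotic and assume Gaussian errors with known variance. We make no claim about accuracy at the sample size used in [11]. The gain in Theorem 2 is a pointwise requirement, and we have not determined the price when it is imposed only on integrated error.

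## Appendix

Throughout, $n$ is sufficiently large, and $c,C$ are positive constants that do not depend on $n$. Statements about $B$ and $\Gamma_+$ follow from those about $A$ and $\Gamma_-$ by reversing signs.

We use two standard facts about differential equations. First, under (III), a solution depends continuously in $C^m[a,b]$, and continuously differentiably in $C^{m-1}[a,b]$, on its initial point and data. Its derivatives with respect to the data solve the linearized equation. Second, a disconjugate linear equation of order $m$ with continuous coefficients on a compact interval has a basis $q_1,\dots,q_m$ with the following property: every nonzero combination of $q_1,\dots,q_k$ has at most $k-1$ zeros, counting multiplicity [4, Chapter 3].

For $\psi$ of bounded variation, integration by parts gives
$$\Big|n^{-1}\sum_i\psi(x_i)-\int_a^b\psi f\Big|\le D_n\,\mathrm{TV}(\psi).\tag{5}$$

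### A.1 Preliminary Lemmas

**Lemma 1.** *Let $h_n^*\to0$, and write $w=w(x,h)$. Uniformly over $n^{-1/3}\le h\le h_n^*$ with $[x-h,x+h]\subset[a,b]$, the vector $w$ is a probability vector and*
$$\sum_iw_i(x_i-x)=0,\qquad \sum_iw_i(x_i-x)^2\sim\frac{h^2}5,\qquad \|w\|^2\sim\frac3{5nhf(x)}.$$
*For $g\in C^2[a,b]$,*
$$n^{4/5}\,\mathrm{MISE}(\hat g_{\rm LL},g)\to\frac{c_0^4}{100}\int_a^b(g'')^2+\frac{3\sigma^2}{5c_0}\int_a^b\frac1f .$$

*Proof.* Put $u_i=(x_i-x)/h$ and $S_j=\sum_iu_i^jK(u_i)$. Then
$$w_i=K(u_i)\frac{S_2-u_iS_1}{S_0S_2-S_1^2},$$
so $\sum w_i=1$ and $\sum w_iu_i=0$. By (5), $S_j/(nhf(x))$ tends uniformly to $1,0,\frac15$ for $j=0,1,2$. Hence $w_i=(1+o(1))K(u_i)/(nhf(x))\ge0$. The two equivalences follow from (5) and $\int K^2=\frac35$.

Taylor's theorem gives the stated MISE from the region where $h(x)=c_0n^{-1/5}$. The adjoining strips contribute $O(n^{-1}+\int_{n^{-1/3}}^{c_0n^{-1/5}}dt/(nt))=O(\log n/n)$. The end pieces have squared error $O(n^{-2/3})$ and contribute $O(1/n)$. ∎

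**Lemma 2.** *(a) For compact $\mathcal K\subset\mathcal S$ there are $\eta,C>0$ with the following property. For $v\in\mathcal K$ and $0\le z\le\eta$, there are solutions $v^{+z}$ and $v^{-z}$ with*
$$z\le v^{+z}-v\le Cz,\qquad z\le v-v^{-z}\le Cz\qquad\text{on }[a,b].$$
*(b) Let $u,v\in\mathcal S$. If $m=1$ and $u\le v$ at one point, then $u\le v$ everywhere. If $m=2$ and $u\le v$ at two points, then $u\le v$ between them.*

*Proof.* (a) The linearization about $\bar v\in\mathcal K$ has a solution $q_1$ without zeros, which we scale so that $q_1\ge2$. Perturb the initial data of $v$ by $\pm z$ times those of $q_1$. For $v$ near $\bar v$ and small $z$, the derivative of the solution along this direction lies between $1$ and a constant. A finite cover of $\mathcal K$ completes the proof.

(b) Otherwise two distinct solutions would meet at $m$ points. ∎

**Lemma 3.** *Theorem 1(a) holds. When $m=2$, the estimator $\tilde g$ has gain $G_n$.*

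*Proof.* Let $v\in\mathcal K$ be the true function. If $m=2$, fix $x\in(a,b)$ and two dyadic intervals, one on each side of $x$, with test vectors $w_-$ and $w_+$. If $m=1$, let $w_\pm$ both be the test vector of $[a,b]$; the bounds below are then uniform in $x$. Put
$$Z=\max_w\big(|\langle w,\varepsilon\rangle|-\tau_w\big)_+,\qquad U=\max_\pm\big(|\langle w_\pm,\varepsilon\rangle|+\tau_{w_\pm}\big).$$

Suppose $Z,U\le\eta$. Then $v^{-Z}$ is a lower candidate, so $A(x)\ge v(x)-CZ$. Any lower candidate $u$ satisfies $\langle w_\pm,u-v\rangle\le U$. Thus $u\le v^{+U}$ at some point of each chosen interval, and Lemma 2(b) gives $A(x)\le v(x)+CU$. The same reasoning applies to $B$. Since $\tilde g(x)$ lies between $A(x)$ and $B(x)$,
$$|\tilde g(x)-v(x)|\le C(Z+U).$$

There are at most $n$ tests, each with $\|w\|^2\le Cn^{-2/3}$. The event $\max(Z,U)>\eta$ therefore has probability at most $2n\exp(-cn^{2/3})$. Its contribution is negligible because $|\tilde g(x)|\le n$.

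Clearly $\mathrm EU^2=O(1/n)$. For standard normal $N$ and $z\ge0$, we have $\mathrm E(|N|-z)_+^2\le e^{-z^2/2}$. The dyadic tests therefore contribute at most
$$C\sum_{j\ge0}2^j\,\frac{2^j}n\,e^{-2j}=O(1/n)$$
to $\mathrm EZ^2$. When $m=2$, the additional tests contribute at most
$$\sum_{k\le L^2}\frac{CL}{nk\bar h}\cdot\frac1{LG_n}\le\frac{C\log L}{L^{1/5}}\cdot\frac{n^{-4/5}}{G_n}.$$
Since $1/n\le n^{-4/5}/G_n$, both claims follow. ∎

We record two facts for use under misspecification. First, wherever (2) applies,
$$(\tilde g-g)^2\le(\hat g_{\rm LL}-g)^2+(A-g)_+^2+(g-B)_+^2.\tag{6}$$
Indeed, a median larger than the pilot is at most $A$, and a median smaller than the pilot is at least $B$.

Second, let $\Omega_n$ be the event that $|\langle w,\varepsilon\rangle|\le5\sigma\|w\|\sqrt{\log n}$ for all dyadic tests. Then $\mathrm P(\Omega_n^c)\le n^{-10}$, so $\Omega_n^c$ contributes $O(n^{-8})$ to the expectations of the last two terms in (6). Every interval $I\subset[a,b]$ contains a dyadic interval of length at least $|I|/4$. Hence, on $\Omega_n$, every lower candidate $v$ satisfies
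$$\min_I(v-g)\le C\sqrt{\frac{\log n}{n|I|}}\qquad\text{whenever }|I|\ge4n^{-1/3}.\tag{7}$$

The lower bounds rest on the next lemma. It shows that, for an order-preserving estimator, only the positive part of the difference between two curves matters.

**Lemma 4.** *Let $\hat g$ be order-preserving, and let $u,g$ be any two functions. Put $\Delta^2=\sigma^{-2}\sum_i\{u(x_i)-g(x_i)\}_+^2$. For all $x$ and $z$,*
$$\mathrm P_g\{\hat g(x)\le z\}\le\Phi\Big(\Phi^{-1}\big(\mathrm P_u\{\hat g(x)\le z\}\big)+\Delta\Big),$$
*where $\Phi$ is the standard normal distribution function.*

*Proof.* Using the same errors under both curves, order preservation gives
$$\mathrm P_g\{\hat g(x)\le z\}\le\mathrm P_{\min(u,g)}\{\hat g(x)\le z\}.$$
The mean vectors of $u$ and $\min(u,g)$ are at distance $\sigma\Delta$. Apply the Neyman–Pearson lemma to this pair. ∎

To evaluate $\Delta$, fix $x\in(a,b)$ and $\kappa>0$. If $e\to0$ with $e\ge cn^{-2/5}$, then (5) and $\int_{-1}^1(1-u^2)^2du=\frac{16}{15}$ give
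$$\sum_i\Big(e-\frac\kappa2(x_i-x)^2\Big)_+^2\sim\frac{16}{15}\,nf(x)\sqrt{2/\kappa}\ e^{5/2}.\tag{8}$$

### A.2 Proof of Theorem 1

Part (a) is in Lemma 3. For (b), put $\nu=\sqrt{\log n/n}$. By (6), it suffices to prove $\int(A-g)_+^2\le C\nu^{12/7}$ on $\Omega_n$. The lower candidates do not depend on $x$, and they are totally ordered. By monotone convergence, it suffices to prove this bound for each lower candidate $v$ that exceeds $g$ somewhere.

By (7) with $I=[a,b]$ and continuity, there is a point where $0\le v-g\le C\nu$. Thus $v$ lies in a fixed compact subset of $\mathcal S$. Since $F\in C^2$, the function $d=v-g$ is bounded in $C^3$ by a fixed constant.

Inequality (7) now extends to all intervals. If $|I|<4n^{-1/3}$, enlarge $I$ to that length and use the bound on $d'$ to obtain
$$\min_Id\le C\nu n^{1/6}+Cn^{-1/3}\le C\nu|I|^{-1/2}.$$

Divide $[a,b]$ into $O(1/\delta)$ cells of length at most $\delta$. On each cell, Taylor's theorem gives a polynomial $p$ of degree at most two with $p\le d\le p+C\delta^3$. The set $\{p>0\}$ has at most two components in the cell. Let $I$ be one of them, and let $H=\sup_Ip$.

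Markov's polynomial inequality gives $|p'|\le8H/|I|$ on $I$. Thus $d\ge H/2$ on a subinterval of length $|I|/16$. The extended form of (7) yields $H^2|I|\le C\nu^2$. Summing over the cells,
$$\int_a^bd_+^2\le C(\nu^2/\delta+\delta^6).$$
Take $\delta=\nu^{2/7}$. ∎

### A.3 Proof of Theorem 2

**Part (a).** Note that $\rho\ge0$ on $\Gamma_-$. Fix $x\in\Gamma_-$ with $\rho(x)>0$, and suppose that $x$ is a limit of points of $\Gamma_-$ from both sides. The latter condition excludes only countably many points.

We first show that $x$ is the only zero of $g-v_x$. Suppose that $x'\ne x$ is another, and take $t\in\Gamma_-$ between $x$ and $x'$. Then $v_t\le g=v_x$ at both $x$ and $x'$. Lemma 2(b) gives $g(t)=v_t(t)\le v_x(t)$. This is impossible for $t$ close to $x$, because
$$g(t)-v_x(t)=\tfrac12\rho(x)(t-x)^2+o\big((t-x)^2\big).\tag{9}$$
Consequently $g(t)-v_x(t)\ge c(t-x)^2$ on $[a,b]$.

Fix $0<\theta<\theta_1<\theta_2<1$, and put $e=\theta_1\beta(x)\bar h^2$. Let $u_n$ be the solution with $u_n(x)=g(x)+e$ and $u_n'(x)=g'(x)$. Then $\|u_n-v_x\|_{C^1}\le Ce$. So $u_n(t)>g(t)$ only when $|t-x|\le C\sqrt e$, and in that range $u_n(t)-v_x(t)=e+O(e^{3/2})$. By (9),
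$$(u_n-g)_+(t)\le\Big(\theta_2\beta(x)\bar h^2-\tfrac12\rho(x)(t-x)^2\Big)_+ .$$
Equations (3) and (8), together with $n\bar h^5=L$, show that the pair $u_n,g$ has
$$\Delta^2\le(2+o(1))\,\theta_2^{5/2}L.$$

Put $z=g(x)+\theta\beta(x)\bar h^2$. The solutions $u_n$ lie in a compact set. The gain assumption and Chebyshev's inequality therefore give
$$\mathrm P_{u_n}\{\hat g(x)\le z\}\le\frac{Cn^{-4/5}}{G_n\bar h^4}\le\frac C{G_n}.$$
Since $\Phi^{-1}(C/G_n)=-(1+o(1))\sqrt{2L}$, Lemma 4 yields
$$\mathrm P_g\{\hat g(x)\le z\}\le\Phi\Big(-\big(1-\theta_2^{5/4}+o(1)\big)\sqrt{2L}\Big)\to0.$$
This proves (4). It follows that $\liminf\bar h^{-4}\mathrm E_g\{\hat g(x)-g(x)\}^2\ge\beta(x)^2$ almost everywhere on $\Gamma$. Fatou's lemma gives the MISE bound.

**Part (b).** The gain is in Lemma 3. In view of (a), it remains to bound the MISE from above.

*Step 1: localization.* We claim that there is a deterministic sequence $\delta_n\to0$ with the following property. On $\Omega_n$, for every $x\in X_n$, every lower candidate $v$ at $x$ with $v(x)\ge g(x)$ satisfies
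$$\|v-v_x\|_{C^2}\le\delta_n.\tag{10}$$

Put $r=n^{-1/5}$ and $\eta_n=r^2\sqrt{\log n}$. By (7), there are points $t_-\in[x-2r,x-r]$ and $t_+\in[x+r,x+2r]$ at which $v\le g+C\eta_n$. The solutions $v_x$, $x\in[a,b]$, form a compact set, so $|g-v_x|\le Cr^2$ at $t_\pm$. Both parts of Lemma 2 then give
$$0\le v(x)-g(x)\le C\eta_n.$$

Fix $\delta>0$, and suppose that $v'(x)\ge g'(x)+\delta$. Let $u$ be the solution with $u(x)=v(x)$ and $u'(x)=g'(x)+\delta$. These solutions $u$ lie in a fixed compact set. Either $u=v$, or the two meet only at $x$; in both cases $v\ge u$ on $[x,b]$. Hence
$$C\eta_n\ge v(t_+)-g(t_+)\ge u(t_+)-g(t_+)\ge\delta r-C_\delta r^2,$$
which is false for large $n$. The point $t_-$ similarly excludes $v'(x)\le g'(x)-\delta$. The data of $v$ at $x$ thus approach those of $v_x$ uniformly, and continuous dependence gives (10).

*Step 2: points outside $\Gamma_-$.* Fix $x\in(a,b)\setminus\Gamma_-$. Then $v_x-g\ge c$ on some interval. For large $n$, (7) and (10) are incompatible on that interval. Thus $A(x)\le g(x)$ on $\Omega_n$.

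*Step 3: the constant.* Fix $t>0$, and use the test $w=w(x,h)$ with $h=\lceil tL\rceil\bar h/L$. For $v$ as in Step 1, we have $(v-g)''=-\rho(x)+o(1)$ on $[x-h,x+h]$. By Lemma 1,
$$\langle w,v-g\rangle=v(x)-g(x)-\{\rho(x)+o(1)\}h^2/10.$$
The left side is at most $\tau_w+\langle w,\varepsilon\rangle$. Lemma 1 also gives
$$\tau_w\sim\sigma\bar h^2\sqrt{\frac6{5tf(x)}},\qquad \mathrm E\langle w,\varepsilon\rangle^2=O(\bar h^4/L).$$
Therefore, uniformly in $x\in X_n$,
$$\bar h^{-4}\,\mathrm E_g\{A(x)-g(x)\}_+^2\le\left(\frac{|\rho(x)|t^2}{10}+\sigma\sqrt{\frac6{5tf(x)}}\right)^2+o(1).\tag{11}$$
If $\rho(x)\neq0$, the expression in parentheses is minimized at $t^5=15\sigma^2/(2f(x)\rho(x)^2)$, with value $|\rho(x)|t^2/2=\beta(x)$. If $\rho(x)=0$, its infimum is $0=\beta(x)$. Together with Step 2, this proves
$$\limsup_{n\to\infty}\bar h^{-4}\,\mathrm E_g\{A(x)-g(x)\}_+^2\le\beta(x)^2\,\mathbf 1_{\Gamma_-}(x).$$

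Taking $t=1$ in (11) gives a uniform bound, so this inequality can be integrated by the reverse Fatou lemma. The sets $\Gamma_-$ and $\Gamma_+$ are disjoint unless $g\in\mathcal S$, in which case $\beta=0$. Finally, $\mathrm{MISE}(\hat g_{\rm LL},g)=o(\bar h^4)$, and $\tilde g=\hat g_{\rm LL}$ outside $X_n$. Inequality (6) now gives $\limsup\bar h^{-4}\mathrm{MISE}(\tilde g,g)\le\Lambda(g)$.

**Part (c).** Let $g\notin\mathcal S$, and consider the solution that agrees with $g$ at $a$ and $b$. By symmetry, we may assume that it exceeds $g$ at some $t_0\in(a,b)$. Write $u_{p,s}$ for the solution with value $p$ and slope $s$ at $a$. By Lemma 2(a) and continuity, there are a slope $s_0$ and an open interval $Q\subset J$ such that, for $p\in Q$,
$$p<g(a),\qquad u_{p,s_0}(b)<g(b),\qquad u_{p,s_0}(t_0)>g(t_0).$$

Fix $p\in Q$. By (IV), for each $t>a$ the map $s\mapsto u_{p,s}(t)$ is increasing and maps onto $J$. The relatively open sets $\{t:u_{p,s}(t)<g(t)\}$ therefore grow as $s$ decreases, and they cover $[a,b]$. By compactness, one of them equals $[a,b]$.

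The closed set $\{s:u_{p,s}\le g\}$ is thus nonempty, and it has a maximum $s^*<s_0$. By maximality, $u_{p,s^*}$ touches $g$ at some point $x$. This point is neither $a$ nor $b$, by the displayed inequalities. Hence $u_{p,s^*}=v_x$ and $x\in\Gamma_-$. We have shown that the map $\Psi(x)=v_x(a)$ satisfies $\Psi(\Gamma_-)\supset Q$.

Let $\phi(x,p,s)$ be the value at $a$ of the solution with data $(p,s)$ at $x$. It is constant along solutions, so $\phi_x+s\phi_p+F\phi_s=0$. Differentiating $\Psi(x)=\phi(x,g(x),g'(x))$ gives $\Psi'=\phi_s\,\rho$. Since $\Psi$ is continuously differentiable,
$$0<|Q|\le\int_{\Gamma_-}|\Psi'|\le C\int_{\Gamma_-}|\rho| .$$
Thus $\rho\ne0$ on a subset of $\Gamma_-$ of positive measure, and $\Lambda(g)>0$. ∎

### A.4 Proof of Theorem 3

Fix $g\in\mathcal U$, and take the basis $q_1,\dots,q_m$ for the linearization about $g$. Some nonzero combination $q$ of $q_1,q_2,q_3$ satisfies $q(x)=q'(x)=0$. It has no other zero, and $q''(x)\neq0$. After a change of sign if necessary, $q(t)\ge c(t-x)^2$ on $[a,b]$.

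Let $v_\kappa$ be the solution whose data at $x$ are those of $g-\kappa q$. As $\kappa\downarrow0$, the function $(g-v_\kappa)/\kappa$ converges to $q$ in $C^2$, and it has a double zero at $x$. We can therefore fix $\kappa$ so that $v_\kappa\in\mathcal U$ and $g(t)-v_\kappa(t)\ge c'(t-x)^2$ for some $c'>0$.

Raise the value of $v_\kappa$ at $x$ by $e=n^{-2/5}$, keeping its other data fixed, and call the resulting solution $u_n$. Then $u_n\in\mathcal U$, $u_n(x)=g(x)+e$, and
$$u_n(t)-g(t)\le Ce-c'(t-x)^2.$$
By (8), the pair $u_n,g$ has $\Delta\le C$. Apply Lemma 4 with $z=g(x)+e/2$. Either $\mathrm P_{u_n}\{\hat g(x)\le z\}\ge\frac12$, or $\mathrm P_g\{\hat g(x)>z\}\ge\Phi(-C)$. One of the two risks is therefore at least $\Phi(-C)\,n^{-4/5}/4$. ∎
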